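# Approximating the integer multiple-choice knapsack problem as fast as (min,+)-convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm with ratio $1-\varepsilon$ for the integer multiple-choice knapsack problem with $N$ items and integer data. Its running time is $\tilde O(N+\varepsilon^{-\rho})$, where $\rho$ is any exponent attained by a deterministic algorithm for (min,+)-convolution. At present one may take $\rho=1.835$. The notation $\tilde O$ hides factors polylogarithmic in $N$, $1/\varepsilon$ and the largest input number. The algorithm treats all capacities up to the given one at once, and for this all-capacities task we prove that the best exponent equals that of convolution. We also replace the multiple-choice condition by matroid conditions on the set of items used. A fixed number of matroids represented over the rationals admits a fully polynomial scheme. For one matroid given by an oracle, the optimal dependence on $\varepsilon$ is $(1/\varepsilon)^{\Theta(\log(1/\varepsilon))}$.

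## 1. Introduction

Starting from a question about index selection in data bases, Chandra, Hirschberg and Wong [9] gave approximation schemes for three generalized knapsack problems. The first of these is the *integer multiple-choice knapsack problem*:

There are $N$ items, divided into $n$ classes. Item $j$ has weight $a_j$ and profit $c_j$. Choose at most one item from each class, and any number of copies of each chosen item, so that the total weight is at most $b$ and the total profit is as large as possible.

With $k$ items in each class, Theorem 2.1 of [9] attains the ratio $1-\varepsilon$ in time $O((kn)^{\lfloor 1/\varepsilon\rfloor+1})$. A note in that paper, credited to D. S. Johnson, reports the bound $O(kP(n)/\varepsilon)$ for an unspecified polynomial $P$.

Recent knapsack algorithms are measured against the (min,+)-convolution
$$(f\oplus g)(z)=\min_{i+i'=z}\,(f(i)+g(i')).$$
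Call $\rho\in[1,2]$ *admissible* if a deterministic algorithm convolves two sequences of $m$ integers of $B$ bits in time $m^\rho(B+\log m)^{O(1)}$. The value 2 is trivially admissible. Alman and Vassilevska Williams [1] gave the first truly subquadratic algorithm. Liu's algorithm has exponent 1.8340, with bit complexity as analysed by Zhou [22, Section 1.1 and Lemma 3.9], so $\rho=1.835$ is admissible. We need this fact only for the numerical value.

Throughout, the weights, the profits and $b$ are positive integers not exceeding $V$, and $0<\varepsilon\le 1/2$. Logarithms are binary, and $\tilde O$ hides a factor polynomial in $\log(NV/\varepsilon)$.

Problems without classes are well understood. For the unbounded knapsack problem, Jansen and Kraft [17] obtained time $\tilde O(N+\varepsilon^{-2})$, and Bringmann and Cassis [5] gave a scheme based on convolution. For the 0–1 problem, Chen, Lian, Mao and Zhang [10] obtained $\tilde O(N+\varepsilon^{-\rho})$. These algorithms combine items freely and so do not respect classes.

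With classes, one can list the rounded multiples of every item and solve the resulting binary multiple-choice problem. This can be done by Lawler's method [20], or by Chan's merging of profit functions [8], which is applied to multiple-choice constraints in [6]. The latter route takes time $\tilde O(N/\varepsilon+n\varepsilon^{-\rho})$, since it pays for one list per item and one convolution per class. Discarding dominated items in the manner of [20] gives bounds of the form $N+\mathrm{poly}(1/\varepsilon)$, with a larger exponent. We know of no earlier bound as good as $\tilde O(N+\varepsilon^{-2})$ for the integer problem.

Our results are as follows.

- For every admissible $\rho$, the ratio $1-\varepsilon$ can be attained deterministically in time $\tilde O(N+\varepsilon^{-\rho})$, simultaneously for all capacities up to $b$ (Theorem 2.5). A variant takes time $\tilde O(N/\varepsilon)$ (Theorem 2.6).
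- Conversely, a deterministic algorithm for this all-capacities task with time $\tilde O((N+1/\varepsilon)^\alpha)$, $1\le\alpha\le2$, makes $\alpha$ admissible (Theorem 3.1).
- If the items used must be independent in a fixed number of matroids represented over the rationals, there is a deterministic fully polynomial scheme (Theorem 4.2). For one matroid given by an independence oracle, the optimal dependence on $\varepsilon$ is $(1/\varepsilon)^{\Theta(\log(1/\varepsilon))}$ (Theorems 4.3 and 4.4).

Two observations remove the two overheads. First, any solution can be reduced to $s$ of its own item types at a relative loss of $2^{-s}$. The classes can therefore be hashed into polylogarithmically many groups, with only one item needed from each. Second, after taking logarithms of weights and profits, a single convolution finds the useful multiples of all the items in a group.

We do not improve the bounds for the other two problems of [9], the binary multiple-choice problem and the multi-dimensional problem. See [6] and [7] for recent work on them. No attempt is made to minimize logarithmic factors.

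## 2. The integer multiple-choice knapsack problem

The items $1,\dots,N$ are partitioned into nonempty classes numbered $1,\dots,n$. For a vector $x$ of $N$ non-negative integers, write
$$a(x)=\sum_j a_jx_j,\qquad c(x)=\sum_j c_jx_j,\qquad \operatorname{supp}x=\{j: x_j>0\}.$$
We call $x$ a *selection* if $\operatorname{supp}x$ has at most one item in each class. Let $C_0(\beta)$ be the largest profit of a selection of weight at most $\beta$.

We seek an *$\varepsilon$-table*. This is a set of selections which contains, for every integer $0\le\beta\le b$, some $x$ such that

(i) $a(x)\le\beta$,

(ii) $c(x)\ge(1-\varepsilon)C_0(\beta)$.

The case $\beta=b$ is the problem of [9].

For $0\le\eta\le 1$, say that $y$ *$\eta$-covers* $x$ if $a(y)\le a(x)$ and $c(y)\ge(1-\eta)c(x)$. Errors add when coverings are composed. Also, if $y$ and $y'$ respectively $\eta$-cover $x$ and $x'$, then $y+y'$ $\eta$-covers $x+x'$.

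The first lemma adapts the pigeonhole exchange of Eisenbrand and Shmonin [13]. We move all copies of an item together, and we compare profits approximately but weights exactly. Related exponential error bounds for sparse approximation in semigroups are due to Kuhlmann, Oertel and Weismantel [19].

**Lemma 2.1.** *Let $s\ge1$ be an integer. Every non-negative integer vector $x$ is $2^{-s}$-covered by a non-negative integer vector $y$ with $\operatorname{supp}y\subseteq\operatorname{supp}x$ and $|\operatorname{supp}y|\le s$.*

**Proof.** Suppose that $r=|\operatorname{supp}x|>s$. The $2^r$ numbers $\sum_{j\in I}c_jx_j$, for $I\subseteq\operatorname{supp}x$, lie in $[0,c(x)]$. Hence two distinct subsets $I,J$ give numbers differing by at most $c(x)/(2^r-1)$. After deleting their common part, $I$ and $J$ are disjoint and not both empty. Name them so that
$$\sum_{j\in I}a_jx_j\le\sum_{j\in J}a_jx_j .$$
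Weights are positive, so $J\ne\emptyset$.

Double $x_j$ for $j\in I$, and set $x_j=0$ for $j\in J$. The weight does not increase, and the support becomes a proper subset of the old one. The profit is multiplied by at least
$$1-\frac1{2^r-1}=\frac{1-2^{-(r-1)}}{1-2^{-r}}.$$
Repeat until the support has at most $s$ items. Each value of $r$ occurs at most once, so the fraction of profit retained is at least
$$\prod_{r=s+1}^{\infty}\frac{1-2^{-(r-1)}}{1-2^{-r}}=1-2^{-s}.\qquad\square$$

**Remark.** The loss $2^{-s}$ is best possible up to a factor $O(s)$. To see this, note the following fact:

$(*)$ The only way to write $(r+1)2^r-1$ as a sum of the numbers $2^r+2^t$, $0\le t<r$, with repetition allowed, is to use each of them once.

Indeed, such a sum has at most $r$ terms. The parts $2^t$ add up to $-1$ modulo $2^r$, so their sum has at least $r$ ones in binary. This requires $r$ distinct powers of two. Now take $r=s+1$, use these numbers as both weights and profits, and let $b=(r+1)2^r-1$. Any solution with at most $s$ item types loses at least the fraction $1/b$.

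Next we separate the classes used by a sparse solution. This is colour-coding [2], used for subset sum by Bringmann [4], with hashing by primes as in [16]. Put
$$s=\lceil\log(2/\varepsilon)\rceil,$$
and let $\mathcal P$ consist of the first $s^2\lceil\log n\rceil+1$ primes. Both $|\mathcal P|$ and $\max\mathcal P$ are $\tilde O(1)$.

**Lemma 2.2.** *For every set of at most $s$ class numbers, there is a $p\in\mathcal P$ modulo which they are pairwise distinct.*

**Proof.** The product of their positive pairwise differences is a positive integer not exceeding $n^{s^2}$. It therefore has at most $s^2\log n$ prime divisors. $\square$

A *list* is a set of non-negative integer vectors of weight at most $b$ which contains the zero vector. Every member has profit at most $V^2$. The vectors we store have $\tilde O(1)$ nonzero entries, and only these entries are recorded. A *bundle* of item $j$ is a vector $ue_j$, where $e_j$ is the unit vector and $u\ge0$ is an integer.

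Let $K\ge2$ be an integer with $K=\tilde O(1/\varepsilon)$, and put $\eta=1/K$. Define
$$u_1=1,\qquad u_{l+1}=\lfloor(1+\eta)u_l\rfloor+1 .$$
Only $\tilde O(K)$ terms are at most $V^2$, and for integers $u$,
$$u_l\le u<u_{l+1}\quad\Longrightarrow\quad u_l\ge(1-\eta)u. \tag{1}$$

Fix an admissible $\rho$. We allow the entry $\infty$ in a convolution, simulating it by a sufficiently large integer. We may also ask for a minimizing pair at each output index. For sequences indexed by $0,\dots,m-1$, replace $f(i)$ by $mf(i)+i$ and $g(i)$ by $mg(i)$, and read a minimizing $i$ from the remainder modulo $m$.

**Lemma 2.3.** *Given a set $G$ of items, one can compute in time $\tilde O(|G|+K^\rho)$ a list of $\tilde O(K)$ bundles of items of $G$ with the following property. Every bundle of an item of $G$ with weight at most $b$ is $2\eta$-covered by a member of the list.*

**Proof.** For positive integers $H$ and $v$, let $L_H(v)$ be a non-negative integer with
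$$|L_H(v)-H\log v|\le1 .$$
We obtain it by a fixed routine that evaluates $\log v$ to within $1/(2H)$ and rounds. This takes time polylogarithmic in $H$ and $v$.

Let $U=\{u_l: u_l\le b\}$, and define
$$f(i)=\min\{L_{5b}(a_j): j\in G,\ L_{4K}(c_j)=i\},$$
$$g(i)=\min\{L_{5b}(u): u\in U,\ L_{4K}(u)=i\},$$
where an empty minimum is $\infty$. Both sequences have length $\tilde O(K)$, and their finite entries have $\tilde O(1)$ bits. Compute $f\oplus g$. At each finite output, a minimizing pair identifies an item and a multiplicity, and hence a bundle. List those bundles whose weight is at most $b$, together with $0$. This takes the stated time.

Now let $j\in G$, $u\ge1$ and $ua_j\le b$. Let $v$ be the largest member of $U$ not exceeding $u$, so that $v\ge(1-\eta)u$ by (1). Let $v'e_{j'}$ be the bundle found at the index $z=L_{4K}(c_j)+L_{4K}(v)$. Then
$$4K\log(v'c_{j'})\ge z-2\ge4K\log(vc_j)-4 .$$
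Therefore $v'c_{j'}\ge2^{-\eta}vc_j\ge(1-2\eta)uc_j$.

By minimality, $L_{5b}(a_{j'})+L_{5b}(v')\le L_{5b}(a_j)+L_{5b}(v)$, and hence
$$\log\frac{v'a_{j'}}{va_j}\le\frac4{5b}.$$
If the integer $v'a_{j'}$ exceeded the integer $va_j\le b$, the left side would be at least $\log(1+1/b)\ge1/b$. Thus $v'a_{j'}\le va_j\le ua_j$. So the bundle $v'e_{j'}$ is listed, and it $2\eta$-covers $ue_j$. $\square$

The next lemma is Chan's merging step [8]. We include its proof for completeness.

**Lemma 2.4.** *Given lists $X,Y$ of size $\tilde O(K)$, one can compute in time $\tilde O(K^\rho)$ a list $Z\subseteq X+Y$ of size $\tilde O(K)$ such that every member of $X+Y$ of weight at most $b$ is $\eta$-covered by a member of $Z$.*

**Proof.** For each $P\in\{1,2,4,\dots\}$ with $P\le V^2$, put $\gamma=\eta P/2$. Give each vector $x$ of profit less than $2P$ the index $\lfloor c(x)/\gamma\rfloor<4K$. Let $f(i)$ and $g(i)$ be the least weights of members of $X$ and $Y$ with index $i$. Compute $f\oplus g$. For each output, put the sum of a minimizing pair into $Z$ if its weight is at most $b$. Also put $0$ into $Z$.

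Suppose that $x\in X$, $y\in Y$, $a(x+y)\le b$ and $P\le c(x+y)<2P$. The pair found at the sum of the indices of $x$ and $y$ is no heavier than $x+y$. Its profit is at least $c(x+y)-2\gamma\ge(1-\eta)c(x+y)$. $\square$

These lemmas combine into the following algorithm.

**Algorithm CM$_\varepsilon$.** For each $p\in\mathcal P$ do the following, with $K=\lceil2(p+2)/\varepsilon\rceil$.

1. For $t=1,\dots,p$, let $G_t$ be the union of the classes whose numbers are congruent to $t$ modulo $p$. Apply Lemma 2.3 to $G_t$, obtaining a list $X_t$.
2. Put $Z_0=\{0\}$. For $t=1,\dots,p$, apply Lemma 2.4 to $Z_{t-1}$ and $X_t$, obtaining $Z_t$.

Output the union of the final lists $Z_p$ over all $p\in\mathcal P$.

**Theorem 2.5.** (i) *For every admissible $\rho$, Algorithm CM$_\varepsilon$ runs deterministically in time $\tilde O(N+\varepsilon^{-\rho})$ and outputs $\tilde O(1/\varepsilon)$ vectors.*

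(ii) *Its output is an $\varepsilon$-table. In particular, its most profitable member is feasible and has profit at least $(1-\varepsilon)C_0(b)$.*

**Proof.** (i) There are $\tilde O(1)$ primes. For each of them, the groups $G_t$ partition the items, and Lemmas 2.3 and 2.4 are each applied $p=\tilde O(1)$ times with $K=\tilde O(1/\varepsilon)$.

(ii) A member of $Z_p$ uses at most one item from each group. Each class lies within one group, so every output vector is a selection.

Fix $\beta\le b$ and apply Lemma 2.1 to an optimal selection for $\beta$. We obtain a selection $y$ using at most $s$ classes, with
$$a(y)\le\beta,\qquad c(y)\ge(1-\varepsilon/2)C_0(\beta).$$
By Lemma 2.2, some $p\in\mathcal P$ places these classes in different groups. Then $y=y^1+\dots+y^p$, where $y^t$ is zero or a bundle of an item of $G_t$.

We claim that a member of $Z_t$ $(t+2)\eta$-covers $y^1+\dots+y^t$. This is clear for $t=0$. For $t\ge1$, take a member of $Z_{t-1}$ that $(t+1)\eta$-covers $y^1+\dots+y^{t-1}$, and a member of $X_t$ that $2\eta$-covers $y^t$. Their sum $(t+1)\eta$-covers $y^1+\dots+y^t$, so its weight is at most $b$. Lemma 2.4 adds an error of $\eta$, which proves the claim.

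Since $(p+2)\eta\le\varepsilon/2$, the list $Z_p$ contains a selection of weight at most $\beta$ and profit at least $(1-\varepsilon)C_0(\beta)$. $\square$

When there are few items it is better to avoid convolution. To *trim* a set of vectors, first discard those of weight greater than $b$. Then keep $0$ and, for each $l$, one lightest vector with profit in $[u_l,u_{l+1})$, if there is one. By (1), each vector of weight at most $b$ is $\eta$-covered by one of the $\tilde O(K)$ survivors.

**Algorithm DM$_\varepsilon$.** Let $h=\lfloor\log b\rfloor+1$. Use the same primes, groups and output rule as in CM$_\varepsilon$, now with $K=\lceil2p(h+1)/\varepsilon\rceil$. Starting from $Z_0=\{0\}$, obtain $Z_t$ from $Z_{t-1}$ as follows.

1. For each $j\in G_t$, start with $Y_j=Z_{t-1}$. For $i=0,\dots,h-1$, replace $Y_j$ by the result of trimming $Y_j\cup(Y_j+2^ie_j)$.
2. Let $Z_t$ be the result of trimming $Z_{t-1}\cup\bigcup_{j\in G_t}Y_j$.

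**Theorem 2.6.** (i) *Algorithm DM$_\varepsilon$ runs deterministically in time $\tilde O(N/\varepsilon)$, with space $\tilde O(1/\varepsilon)$ beyond the input.*

(ii) *Its output is an $\varepsilon$-table.*

**Proof.** (i) For each prime, an item causes $h$ trimmings of sets of size $\tilde O(1/\varepsilon)$. In Step 2 we maintain the lightest vector seen so far in each profit interval, so only one $Y_j$ need be stored at a time.

(ii) Again each output vector uses at most one item from each group. Choose $p$ and $y^1,\dots,y^p$ as in the preceding proof. If $y^t=ue_j\ne0$, then $u\le b<2^h$. Following the binary digits of $u$ in Step 1 adds this bundle at the cost of $h$ trimmings, and Step 2 costs one more. If $y^t=0$, only Step 2 is needed. By induction, a member of $Z_t$ covers $y^1+\dots+y^t$ with error $t(h+1)\eta$. For $t=p$ this error is at most $\varepsilon/2$. $\square$

## 3. The (min,+)-convolution problem

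Here we are given integer sequences $f$ and $g$, indexed by $0,\dots,m-1$, and must find every entry of $f\oplus g$. After adding a constant, $B$-bit entries lie in $[0,D)$ with $D=2^{B+1}$. We solve this problem with one $\varepsilon$-table.

**Algorithm CV.** Form two classes of $m$ items each. For $0\le i<m$:

- the first class has an item of profit $7m+i$ and weight $2D(7m+i)+f(i)$;
- the second class has an item of profit $10m+i$ and weight $2D(10m+i)+g(i)$.

Compute an $\varepsilon$-table with $b=38Dm$ and $\varepsilon=1/(19m)$. For $0\le z\le2m-2$, find the least weight of a member of profit $17m+z$, subtract $2D(17m+z)$, and report the result.

**Theorem 3.1.** (i) *Algorithm CV computes $f\oplus g$.*

(ii) *For $1\le\alpha\le2$, the following statements about deterministic algorithms are equivalent:*

- (a) *$\alpha$ is admissible;*
- (b) *$\varepsilon$-tables can be computed in time $\tilde O(N+\varepsilon^{-\alpha})$;*
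- (c) *$\varepsilon$-tables for instances with two classes can be computed in time $\tilde O((N+1/\varepsilon)^\alpha)$.*

**Proof.** (i) One copy of an item has profit less than $11m$. Two copies from the first class have profit less than $16m$. Two copies from the second class, or any three copies, have profit at least $20m$. So a selection of profit $17m+z$ consists of exactly one copy from each class, and its least possible weight is
$$\beta_z=2D(17m+z)+(f\oplus g)(z)<2D(17m+z+1)\le b .$$
Every selection satisfies $a(x)\ge2Dc(x)$, so $C_0(\beta_z)=17m+z$. Profits are integers and $\varepsilon C_0(\beta_z)<1$. Hence the table contains a selection of profit exactly $17m+z$ and weight exactly $\beta_z$.

(ii) Theorem 2.5 shows that (a) implies (b), and clearly (b) implies (c). In Algorithm CV we have $N+1/\varepsilon=O(m)$ and $\log V=O(B+\log m)$. So (c) implies (a) by part (i). $\square$

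**Remark.** This converse uses the whole table. We do not claim that the exponent is optimal when only one capacity is of interest.

## 4. The integer matroid knapsack problem

Let $M_1,\dots,M_q$ be matroids on the items. We now seek a non-negative integer vector $x$ such that

(i) $a(x)\le b$,

(ii) $\operatorname{supp}x$ is independent in each of $M_1,\dots,M_q$,

(iii) $c(x)$ is as large as possible.

Denote the optimum by $C_0$. The problem of Section 2 is the case of one partition matroid with one item allowed from each part. For binary variables and one oracle matroid, Doron-Arad, Kulik and Shachnai gave an efficient approximation scheme [11] and ruled out a fully polynomial one [12].

Delete the items that are heavier than $b$ or are loops of some $M_i$. If none remain, then $C_0=0$. Otherwise let $P=\max_jc_j\lfloor b/a_j\rfloor$. Lemma 2.1 only shrinks supports, so it preserves (ii). Applied with one item type, it gives $P\le C_0\le2P$. Keep $s=\lceil\log(2/\varepsilon)\rceil$, and put
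$$\gamma=\frac{\varepsilon P}{2s},\qquad \Lambda=\lfloor4s/\varepsilon\rfloor,\qquad u(j,z)=\lceil z\gamma/c_j\rceil .$$

Consider sequences $\pi=((j_1,z_1),\dots,(j_r,z_r))$ of items paired with positive integers, where $r\le s$ and the *level* $\sum_t z_t$ is at most $\Lambda$. The vector of $\pi$ is $\sum_tu(j_t,z_t)e_{j_t}$, and the weight of $\pi$ is the weight of this vector. Its profit is at least $\gamma$ times the level. We call $\pi$ a *plan* if $j_1,\dots,j_r$ are distinct and form an independent set in every $M_i$.

**Lemma 4.1.** *Among the plans of weight at most $b$, any plan of maximum level has profit at least $(1-\varepsilon)C_0$.*

**Proof.** Lemma 2.1 gives a feasible $y$ with $|\operatorname{supp}y|\le s$ and $c(y)\ge(1-\varepsilon/2)C_0$. Pair each $j\in\operatorname{supp}y$ with $z_j=\lfloor c_jy_j/\gamma\rfloor$, omitting those with $z_j=0$. Then $u(j,z_j)\le y_j$, and $\sum z_j\le C_0/\gamma\le4s/\varepsilon$. So we have a plan of weight at most $b$, and
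$$\gamma\sum_j z_j\ge c(y)-s\gamma\ge(1-\varepsilon)C_0.\qquad\square$$

Suppose first that each $M_i$ is the matroid of the columns of a given integer matrix over $\mathbb Q$. By padding with zeros, assume that each matrix has $R$ rows. We use weighted representative families [14] and truncation by Wronskians [21], in the following form.

Fix one of the matrices. Read column $j$ as the coefficients of a polynomial $Q_j$ of degree less than $R$, and set
$$v_j=(Q_j,Q_j',\dots,Q_j^{(s-1)}).$$
For $r\le s$, the product $v_{j_1}\wedge\dots\wedge v_{j_r}$ is the vector of $r\times r$ minors of the matrix with columns $v_{j_1},\dots,v_{j_r}$. It vanishes if $Q_{j_1},\dots,Q_{j_r}$ are linearly dependent over $\mathbb Q$, and in particular if an item is repeated. Otherwise it does not vanish, because its first minor is the Wronskian, and linearly independent polynomials over $\mathbb Q$ have nonzero Wronskian [3].

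This product consists of $\binom sr$ polynomials of degree at most $r(R-1)$. It therefore lies in a rational vector space of dimension at most $2^ssR$.

Let $\Phi(\pi)$ be the tensor product over $\mathbb Q$ of these $q$ products, one for each matrix. For the empty sequence let $\Phi=1$. Then:

- $\Phi(\pi)\ne0$ if and only if $\pi$ is a plan.
- For each length $r$, the vectors $\Phi(\pi)$ lie in a space of dimension at most $(2^ssR)^q$.
- Appending a pair $(j,z)$ to a sequence of length $r$ transforms $\Phi$ by a linear map that depends only on $r$ and $j$.

**Algorithm LM$_\varepsilon$.** Let $F(0,0)$ contain the empty sequence, and let $F(0,z)=\emptyset$ for $z>0$. For $r=1,\dots,s$ and $z=0,\dots,\Lambda$, do the following.

1. Form all candidates obtained by appending $(j,z')$ to a member of $F(r-1,z-z')$, where $j$ is any item and $1\le z'\le z$.
2. Scan the candidates in order of nondecreasing weight. Put a candidate into $F(r,z)$ if its vector $\Phi$ is outside the span of the vectors $\Phi$ of those already there.

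Among all retained sequences of weight at most $b$, output the vector of one with maximum level.

**Theorem 4.2.** *Let $q$ be fixed, and let the matroids be given by integer matrices over $\mathbb Q$.*

(i) *Algorithm LM$_\varepsilon$ runs deterministically in time polynomial in the input length and $1/\varepsilon$.*

(ii) *Its output is feasible and has profit at least $(1-\varepsilon)C_0$.*

**Proof.** (i) Since $2^s\le4/\varepsilon$, the dimension and the size of each $F(r,z)$ are at most $(4sR/\varepsilon)^q$. There are at most $(s+1)(\Lambda+1)$ families. The coordinates of $\Phi$ are products of $q$ coefficients of minors of order at most $s$, so they have polynomial bit length. They are computed by the linear maps above, and the span tests take polynomial time by Gaussian elimination.

(ii) Every retained sequence has $\Phi\ne0$ and so is a plan. We show by induction on $r$ that every plan $\pi$ of length $r$ and level $z$ satisfies
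$$\Phi(\pi)\in\operatorname{span}\{\Phi(\pi'):\pi'\in F(r,z),\ \pi'\text{ is no heavier than }\pi\}. \tag{2}$$
This is clear for $r=0$. For $r\ge1$, remove the last pair of $\pi$, apply the induction hypothesis, and append that pair to every sequence in the resulting linear combination. By linearity, $\Phi(\pi)$ is spanned by the vectors $\Phi$ of candidates no heavier than $\pi$. By Step 2, each of these is spanned by the vectors $\Phi$ of retained candidates of no greater weight. This proves (2).

Since $\Phi(\pi)\ne0$, the set in (2) is nonempty. So the algorithm finds a plan of maximum level among all plans of weight at most $b$, and Lemma 4.1 applies. $\square$

**Remark.** Unrestricted multiplicities are essential here. With binary variables and $q=3$, the problem contains maximum three-dimensional matching, which is APX-hard [18].

Now let $q=1$, and suppose that the matroid is available only through an independence oracle. We use the fact that a minimum-weight common independent set of prescribed size in two oracle matroids can be found in polynomial time, or shown not to exist [15].

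**Algorithm OM$_\varepsilon$.** Enumerate all sequences $(z_1,\dots,z_r)$ of positive integers with $r\le s$ and sum at most $\Lambda$. For each, form the pairs $(j,t)$, $1\le t\le r$, with weights $a_ju(j,z_t)$. Define two matroids on these pairs:

- in the first, a set is independent if its items $j$ are distinct and independent in $M_1$;
- in the second, a set is independent if its indices $t$ are distinct.

Find a minimum-weight common independent set of size $r$, if there is one. Among the resulting plans of weight at most $b$, output the vector of one with maximum level.

**Theorem 4.3.** (i) *Algorithm OM$_\varepsilon$ takes time $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ times a polynomial in $N$ and $\log V$, counting each oracle query as one step.*

(ii) *Its output is feasible and has profit at least $(1-\varepsilon)C_0$.*

**Proof.** (i) There are at most $(\Lambda+1)^s$ sequences. The first matroid is a parallel extension of $M_1$ and the second is a partition matroid, so each sequence takes polynomial time.

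(ii) The common independent sets of size $r$ are exactly the plans with the prescribed $z_1,\dots,z_r$. Apply Lemma 4.1. $\square$

The exponent in Theorem 4.3 has the right order. As in [12], we hide one basis in a paving matroid. The fact $(*)$ prevents a solution from avoiding that basis by repeating items.

**Theorem 4.4.** *Let $r\ge2$ and $\varepsilon=1/(r(r+1)4^r)$. Consider any algorithm for the problem with one oracle matroid which, on every instance, returns a feasible solution of profit at least $(1-\varepsilon)C_0$ with probability at least $1/2$. Its worst-case number of queries on instances with $N,V\le1/\varepsilon$ is at least*
$$\frac{2^{r^2-r}}{2r}-1=(1/\varepsilon)^{(1/4-o(1))\log(1/\varepsilon)}\qquad(r\to\infty).$$

**Proof.** Put $A=r2^r$. For $0\le t<r$ and $0\le v<2^r$, create an item $(t,v)$ whose weight and profit both equal $A(2^r+2^t)+v$. These numbers are distinct.

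There are $2^{r^2}$ sets containing exactly one item for each $t$. In each of them the values $v$ add up to less than $A$. Hence, for some $0\le\tau<A$, those with sum $\tau$ form a family $\mathcal H$ of size at least $2^{r^2}/A$. Set
$$b=A\big((r+1)2^r-1\big)+\tau .$$
Then $b<A(r+1)2^r=1/\varepsilon$. The number of items and all their weights are also at most $1/\varepsilon$.

Every item weighs more than $A2^r$, so a vector of weight exactly $b$ has at most $r$ copies in all. Its values $v$ therefore add up to less than $A$, and so to exactly $\tau$. By $(*)$, it uses each $t$ once. Thus the vectors of weight $b$ are precisely the incidence vectors of the members of $\mathcal H$.

Two distinct members of $\mathcal H$ cannot share $r-1$ items, since the weight of the last item is determined by the others. For any $\mathcal H'\subseteq\mathcal H$, declare a set independent if it has at most $r$ items and does not belong to $\mathcal H'$.

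This defines a matroid. The exchange axiom needs checking only for independent sets $I,J$ of sizes $r-1$ and $r$. If $I\subset J$, then $J$ extends $I$. Otherwise $J\setminus I$ contains two items $j,j'$, and $I\cup\{j\}$ and $I\cup\{j'\}$ cannot both belong to $\mathcal H$.

Let $M$ be the matroid given by $\mathcal H'=\mathcal H$. For $H\in\mathcal H$, let $M_H$ be the one given by $\mathcal H'=\mathcal H\setminus\{H\}$. Under $M_H$ the optimum is $b$, and only $H$ attains it. Since $\varepsilon b<1$, a successful run must output $H$.

Suppose that the algorithm makes at most $T$ queries. Fix its random choices and run it on $M$. The oracles for $M$ and $M_H$ differ only at the set $H$. So unless this run queries $H$, the run on $M_H$ is identical and has the same output. With these random choices, the algorithm therefore succeeds on $M_H$ for at most $T+1$ sets $H$. Averaging over the random choices gives
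$$T+1\ge\frac{|\mathcal H|}2\ge\frac{2^{r^2-r}}{2r}.$$
Finally, $\log(1/\varepsilon)=2r+O(\log r)$, which gives the asymptotic form. $\square$
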